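\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assmp}{Assumption}
\newtheorem{remark}{Remark}
\begin{document}

\title{On exponential tracking with the unified asymmetric\\ barrier Lyapunov function: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barrier Lyapunov functions allow output constraints to be built into a backstepping design. Rayabagi, Kumar, Pal, and Mukherjee recently used a smooth asymmetric logarithmic barrier to obtain exponential output tracking. Their theorem concerns known, smooth, single-input single-output strict feedback systems with nonvanishing input coefficients, a bounded reference with bounded derivatives, and an initial error inside the barrier. In this article, we give a short proof of that theorem for the same controller and under the same assumptions. All the required bounds on the barrier come from integrating one two-sided inequality for its derivative. No series expansion, cubic equation, or distinction between the two sides of the barrier is needed. The guaranteed decay rate is at least the original one, and the argument also permits a smaller feedback gain.
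\end{abstract}

\section{Introduction}\label{sec:intro}
A controller for a physical plant often has to keep the output within hard limits while it follows a reference. A barrier Lyapunov function (BLF) achieves this by becoming infinite at the limits, so that a trajectory along which it is bounded cannot reach them. Logarithmic barriers were used for backstepping in \cite{Ngo}. The authors in \cite{TeeGeTay} treated asymmetric limits by switching between two symmetric barriers, and this design was extended to time varying limits in \cite{TeeRenGe}. Integral barrier Lyapunov functionals (iBLFs) were introduced in \cite{TeeGe}, and a smooth rational barrier for asymmetric limits appears in \cite{Jin}. More recently, Rayabagi et al.\ \cite{RKPM} proposed a \textit{unified} logarithmic BLF, which handles symmetric and asymmetric limits without switching. Their main result \cite[Theorem 2]{RKPM} states that the associated backstepping controller keeps the tracking error inside the barrier and drives all error states to zero exponentially fast.

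The proof in \cite{RKPM}, which is the only one known to us, rests on three bounds on the barrier $V$: a quadratic lower bound, a local quadratic upper bound, and an upper bound by a multiple of $(V')^2$. These are established separately. The steps include comparing the two sides of $V$ through power series, studying the intersections of $V$ with parabolas, and minimizing $V''$ by means of $V^{(4)}$ and Cardan's formula. We show that the three bounds are parts of a single chain of inequalities, which follows from the formula for $V'$ alone.

The ingredients of this chain have close precedents. Up to a positive factor, $V$ is the weight recentered barrier of \cite[Definition 1]{Feller} for an interval. It is also a multiple of the iBLF of \cite{TeeGe} with a constant offset. Under the latter identification, the first two inequalities in our chain are the standard iBLF bounds, and we claim no novelty for them (see \textit{Remark} \ref{rem:credit}). The barrier, the controller, and the Lyapunov function are those of \cite{RKPM}. Our contributions are the following:
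\begin{enumerate}
\item We replace Lemmas 2--6 and Corollaries 1--3 of \cite{RKPM} by one elementary lemma, and obtain a complete proof of \cite[Theorem 2]{RKPM}. The only result that we quote is the existence and continuation theorem for differential equations.
\item Under the assumptions of \cite{RKPM} and for the same controller, the guaranteed decay rate of the Lyapunov function improves from $\min\{\kappa_1,2\kappa_2,\dots,2\kappa_n\}$ to at least $2\min_i\kappa_i$, where the $\kappa_i$ are the control gains.
\item For error limits $-k_a<z_1<k_b$, the gain factor $\max\{k_a,k_b\}^2/\min\{k_a,k_b\}$ of \cite{RKPM} can be lowered to $(k_a+k_b)/4$ while retaining the rate guaranteed there.
\end{enumerate}

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
\subsection{System description}
The plant is the strict feedback system
\begin{equation}\label{eq:plant}
\begin{split}
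\dot x_i&=f_i+g_ix_{i+1},\quad 1\leqslant i\leqslant n-1,\\
\dot x_n&=f_n+g_nu,\qquad y=x_1,
\end{split}
\end{equation}
in which $f_i$ and $g_i$ are known smooth functions of $x_1,\dots,x_i$. The output has to follow a reference $y_d(t)$ and obey $|y(t)|<k_y$ for all $t\geqslant0$. We keep the hypotheses of \cite{RKPM}.

\begin{assmp}\label{as:ref}
The reference is $n$ times differentiable, and $\dot y_d,\dots,y_d^{(n)}$ are bounded. Moreover, $-Y_{lb}<y_d(t)<Y_{ub}$ for all $t\geqslant0$, with constants $Y_{lb},Y_{ub}\in(0,k_y)$.
\end{assmp}

\begin{assmp}\label{as:g}
There is a constant $g_0>0$ such that $|g_i|>g_0$ for every $i$ whenever $|x_1|<k_y$.
\end{assmp}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\log$ is the natural logarithm, and $z_{2:n}\coloneqq[z_2,\dots,z_n]^T$.

\subsection{Preliminary result}\label{sec:ode}
We use the following standard fact \cite[Ch.~3]{Khalil}. Let $D\subset\mathbb R^n$ be open, and let $h(t,\xi)$ and $\partial h/\partial\xi$ be continuous on $[0,\infty)\times D$. Then $\dot\xi=h(t,\xi)$ has a unique maximal solution for each $\xi(0)\in D$. If this solution stays in a compact subset of $D$, then it is defined for all $t\geqslant0$.

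\section{Bounds on the unified barrier Lyapunov function}\label{sec:barrier}
Given $a,b>0$, the unified BLF of \cite{RKPM} is the smooth function
\begin{equation}\label{eq:V}
V(s)\coloneqq a\log\frac{a}{a+s}+b\log\frac{b}{b-s},\quad s\in(-a,b).
\end{equation}
It vanishes at $0$ and tends to infinity at both endpoints. Put
\begin{equation}\label{eq:w}
w(s)\coloneqq\frac{a+b}{(a+s)(b-s)},\qquad \mu\coloneqq\frac{4}{a+b}.
\end{equation}

\begin{lemma}\label{lem:chain}
For all $a,b>0$ and $s\in(-a,b)$,
\begin{equation}\label{eq:chain}
\frac{\mu}{2}s^2\leqslant V(s)\leqslant w(s)s^2\leqslant\frac1\mu V'(s)^2.
\end{equation}
\end{lemma}
\begin{proof}
Since $4(a+s)(b-s)\leqslant(a+b)^2$, we have $w\geqslant\mu$. Next,
\begin{equation}\label{eq:dV}
V'(s)=\frac{b}{b-s}-\frac{a}{a+s}=w(s)s,
\end{equation}
and the middle expression is increasing in $s$. For $\theta\in[0,1]$ and either sign of $s$, these two facts give, respectively, the two inequalities in
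\[
\theta\mu s^2\leqslant sV'(\theta s)\leqslant sV'(s)=w(s)s^2.
\]
Integrating over $\theta\in[0,1]$ yields $\mu s^2/2\leqslant V(s)\leqslant w(s)s^2$. Finally, $w(s)s^2=V'(s)^2/w(s)\leqslant V'(s)^2/\mu$.
\end{proof}

\begin{remark}\label{rem:credit}
With $k=(a+b)/2$ and $c=(a-b)/2$, equation \eqref{eq:dV} gives
\[
\frac{V(s)}{\mu}=\int_0^s\frac{k^2\sigma}{k^2-(\sigma+c)^2}\,d\sigma,
\]
which is the iBLF of \cite{TeeGe} with offset $c$. The first two inequalities in \eqref{eq:chain} are the known bounds for this functional, and estimating the integrand by monotonicity is the usual way to obtain them. They are also classical in information theory. Indeed, $V(s)/(a+b)$ is the relative entropy of the Bernoulli law with parameter $a/(a+b)$ with respect to the one with parameter $(a+s)/(a+b)$. The two bounds then become Pinsker's inequality and the $\chi^2$ bound \cite{SasonVerdu}. The consequence $V\leqslant(V')^2/\mu$ is an inequality of Polyak--\L{}ojasiewicz type, a familiar source of exponential convergence \cite{Karimi}. None of these results is assumed in our proofs.
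\end{remark}

\section{Control design and analysis}\label{sec:control}
We first recall the controller of \cite{RKPM}, and then analyze the closed loop. Set $k_a\coloneqq k_y-Y_{lb}$, $k_b\coloneqq k_y-Y_{ub}$, and
\[
\mathcal Z_1\coloneqq(-k_a,k_b),\qquad\Omega_0\coloneqq\mathcal Z_1\times\mathbb R^{n-1}.
\]
From here on, $V$, $w$, and $\mu$ are taken with $a=k_a$ and $b=k_b$. The error states are $z_1\coloneqq x_1-y_d$ and $z_i\coloneqq x_i-\alpha_{i-1}$ for $2\leqslant i\leqslant n$. By \textit{Assumption} \ref{as:ref}, $z_1\in\mathcal Z_1$ implies $|x_1|<k_y$. Fix positive gains $\kappa_1,\dots,\kappa_n$ and $\tilde\kappa_1$. The choice made in \cite{RKPM} is
\begin{equation}\label{eq:gain}
\tilde\kappa_1=\frac{\max\{k_a,k_b\}^2}{\min\{k_a,k_b\}},
\end{equation}
but any $\tilde\kappa_1>0$ is allowed here.

\textit{Step 1:} The first stabilizing function is
\[
\alpha_1=\bigl(-f_1-\kappa_1\tilde\kappa_1V'(z_1)+\dot y_d\bigr)/g_1.
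\]

\textit{Step 2:} The second one is
\[
\alpha_2=\bigl(-f_2-g_1V'(z_1)-\kappa_2z_2+\dot\alpha_1\bigr)/g_2.
\]

\textit{Step $i$ $(3\leqslant i\leqslant n)$:} The remaining ones are
\[
\alpha_i=\bigl(-f_i-g_{i-1}z_{i-1}-\kappa_iz_i+\dot\alpha_{i-1}\bigr)/g_i,
\]
and the control is $u=\alpha_n$.

Here $\dot\alpha_{i-1}$ is the total derivative along \eqref{eq:plant}. By induction and \textit{Assumption} \ref{as:g}, $\alpha_i$ is a smooth function of $(x_1,\dots,x_i,y_d,\dots,y_d^{(i)})$ on the open set where $|x_1|<k_y$ and $x_1-y_d\in\mathcal Z_1$. With the convention $z_{n+1}\coloneqq0$, substitution into \eqref{eq:plant} gives
\begin{equation}\label{eq:closed}
\begin{split}
\dot z_1&=-\kappa_1\tilde\kappa_1V'(z_1)+g_1z_2,\\
\dot z_2&=-g_1V'(z_1)-\kappa_2z_2+g_2z_3,\\
\dot z_i&=-g_{i-1}z_{i-1}-\kappa_iz_i+g_iz_{i+1},\quad3\leqslant i\leqslant n.
\end{split}
\end{equation}
The arguments of the $g_i$ are recovered recursively from $x_1=z_1+y_d$ and $x_i=z_i+\alpha_{i-1}$. Thus the right side of \eqref{eq:closed} is a smooth function of $z$ and of the continuous signals $y_d,\dots,y_d^{(n-1)}$, and Section \ref{sec:ode} applies with $D=\Omega_0$.

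Define
\begin{align}
V_n(z)&\coloneqq V(z_1)+\tfrac12\|z_{2:n}\|^2,\notag\\
\lambda&\coloneqq\min\{\mu\tilde\kappa_1\kappa_1,\,2\kappa_2,\dots,2\kappa_n\}.\label{eq:lambda}
\end{align}

\begin{theorem}\label{thm:main}
Let \textit{Assumptions} \ref{as:ref} and \ref{as:g} hold, and let $z_0\in\Omega_0$ have first component $z_{1_0}$. The solution of \eqref{eq:closed} with $z(0)=z_0$ exists for all $t\geqslant0$, satisfies $z_1(t)\in\mathcal Z_1$, and obeys
\begin{equation}\label{eq:decay}
\frac\mu2z_1^2+\frac12\|z_{2:n}\|^2\leqslant V_n(z)\leqslant V_n(z_0)e^{-\lambda t}.
\end{equation}
Let $\Gamma_2$ be any number with $V(z_{1_0})\leqslant\Gamma_2z_{1_0}^2$, for instance $\Gamma_2=w(z_{1_0})$. Then
\begin{equation}\label{eq:norm}
\|z(t)\|\leqslant\sqrt{k_2/k_1}\,\|z_0\|\,e^{-\lambda t/2},
\end{equation}
where $k_1\coloneqq\min\{\mu/2,1/2\}$ and $k_2\coloneqq\max\{\Gamma_2,1/2\}$. The origin is exponentially stable and attracts all of $\Omega_0$. For the gain \eqref{eq:gain}, we have $\lambda\geqslant2\min_i\kappa_i$.
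\end{theorem}
\begin{proof}
Multiply the first equation of \eqref{eq:closed} by $V'(z_1)$, multiply the $i$th by $z_i$ for $i\geqslant2$, and add. The terms containing the $g_i$ cancel in pairs. Since $(V')^2\geqslant\mu V\geqslant0$ by \eqref{eq:chain}, we obtain
\[
\dot V_n=-\kappa_1\tilde\kappa_1V'(z_1)^2-\sum_{i=2}^n\kappa_iz_i^2\leqslant-\lambda V_n.
\]
Hence $e^{\lambda t}V_n$ is nonincreasing along the maximal solution, which therefore stays in $\{z\in\Omega_0:V_n(z)\leqslant V_n(z_0)\}$. This set is compact, because $V$ is continuous, nonnegative, and tends to infinity at both ends of $\mathcal Z_1$. The solution thus exists in $\Omega_0$ for all $t\geqslant0$. Together with the first inequality in \eqref{eq:chain}, this proves \eqref{eq:decay}.

The left side of \eqref{eq:decay} is at least $k_1\|z\|^2$, and $V_n(z_0)\leqslant k_2\|z_0\|^2$. This gives \eqref{eq:norm}. The choice $\Gamma_2=w(z_{1_0})$ is admissible by \eqref{eq:chain}. As $w$ is continuous, one value of $k_2$ serves for all $z_{1_0}$ in any given compact subinterval of $\mathcal Z_1$. The same argument, with the same constants, applies from any initial time, so the origin is exponentially stable. Lastly, \eqref{eq:gain} gives $\tilde\kappa_1\geqslant\max\{k_a,k_b\}\geqslant2/\mu$, whence $\lambda\geqslant2\min_i\kappa_i$.
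\end{proof}

\begin{remark}\label{rem:compare}
\textit{Theorem} \ref{thm:main} contains \cite[Theorem 2]{RKPM} and the explicit decay estimates in its proof. Those estimates use the rate $\tilde k\coloneqq\min\{\kappa_1,2\kappa_2,\dots,2\kappa_n\}$, a constant $\Gamma_1<2/(k_a+k_b)$, and a constant $\Gamma_2$ such that $V(s)\leqslant\Gamma_2s^2$ on an interval containing $z_{1_0}$. For the gain \eqref{eq:gain}, we have $\lambda\geqslant\tilde k$. Also, $\mu/2>\Gamma_1$, and every such $\Gamma_2$ is admissible above. The separate bounds on $|z_1|$ and $\|z_{2:n}\|$ can be read off from \eqref{eq:decay}. As in \cite{RKPM}, the prefactor in \eqref{eq:norm} depends on $z_{1_0}$, while the rate does not.
\end{remark}

The bounds on the closed-loop signals in \cite[Theorem 3]{RKPM} also follow. The constants in part (i) require a correction, which is explained in \textit{Remark} \ref{rem:typo}.

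\begin{theorem}\label{thm:bounds}
Under the hypotheses of \textit{Theorem} \ref{thm:main}, let
\begin{align*}
\gamma_a&\coloneqq\Bigl[\frac{k_b}{k_a+k_b}\Bigr]^{k_b}e^{-V_n(z_0)},&K_a&\coloneqq k_a(1-\gamma_a^{1/k_a}),\\
\gamma_b&\coloneqq\Bigl[\frac{k_a}{k_a+k_b}\Bigr]^{k_a}e^{-V_n(z_0)},&K_b&\coloneqq k_b(1-\gamma_b^{1/k_b}).
\end{align*}
Then the following hold on $[0,\infty)$:
\begin{itemize}
\item[(i)] $-K_a\leqslant z_1(t)\leqslant K_b$.
\item[(ii)] $|y(t)|\leqslant\max\{K_a+Y_{lb},K_b+Y_{ub}\}<k_y$.
\item[(iii)] The states $x_i$ and the functions $\alpha_i$, including $u=\alpha_n$, are bounded.
\end{itemize}
\end{theorem}
\begin{proof}
(i) By \eqref{eq:decay}, $V(z_1)\leqslant V_n(z_0)$, that is,
\[
(1+z_1/k_a)^{k_a}(1-z_1/k_b)^{k_b}\geqslant e^{-V_n(z_0)}.
\]
Using $1-z_1/k_b<(k_a+k_b)/k_b$, we get $(1+z_1/k_a)^{k_a}\geqslant\gamma_a$, which says that $z_1\geqslant-K_a$. Using $1+z_1/k_a<(k_a+k_b)/k_a$ instead gives $z_1\leqslant K_b$.

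(ii) This follows from (i) and $y=z_1+y_d$, since $K_a<k_a$ and $K_b<k_b$.

(iii) The state $x_1$ is bounded by (ii). Suppose that $x_1,\dots,x_i$ are bounded. By (i), (ii), and \textit{Assumption} \ref{as:ref}, the arguments of $\alpha_i$ stay in a compact subset of its domain, so $\alpha_i$ is bounded. If $i<n$, then $x_{i+1}=z_{i+1}+\alpha_i$ is bounded as well, by \eqref{eq:decay}. Induction completes the proof.
\end{proof}

\begin{remark}\label{rem:typo}
In the statement of \cite[Theorem 3(i)]{RKPM}, the numerators in $\gamma_a$ and $\gamma_b$ are interchanged relative to ours. This appears to be a misprint, since the proof given there, which is essentially the one above, leads to our constants. The printed version can fail: for $k_a=2$, $k_b=1$, and $z_0=[-1,0,\dots,0]^T$, it gives $K_a=2(1-3^{-1/2})<|z_{1_0}|$. The main theorem of \cite{RKPM} is unaffected.
\end{remark}

\begin{remark}\label{rem:gain}
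By \eqref{eq:lambda}, the choice $\tilde\kappa_1=1/\mu=(k_a+k_b)/4$ already gives $\lambda=\tilde k$. Unlike \eqref{eq:gain}, it stays bounded when one of the two limits tends to zero. The constant $1/\mu$ in $V\leqslant(V')^2/\mu$ is within a factor of two of the best possible one. Indeed, \eqref{eq:chain} and \eqref{eq:dV} give $V(s)/V'(s)^2\geqslant\mu/(2w(s)^2)$ for $s\neq0$, and the right side tends to $1/(2\mu)$ as $s\to(k_b-k_a)/2$.
\end{remark}

\section{Numerical Examples}
We evaluate the constants for the examples of \cite{RKPM}. The values below are guarantees computed from \eqref{eq:gain} and \eqref{eq:lambda}, not simulation results.

The second-order example has $k_a=0.46$ and $k_b=0.06$, so that \eqref{eq:gain} gives $\tilde\kappa_1\approx3.53$. With $\kappa_1=\kappa_2=2$, the rate guaranteed in \cite{RKPM} is $\tilde k=2$, whereas \textit{Theorem} \ref{thm:main} gives $\lambda=4$ for the same controller. If the rate $\tilde k$ is sufficient, one may take $\tilde\kappa_1=0.13$, which is about $27$ times smaller.

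The third-order example has $k_a=0.21$ and $k_b=0.61$. Here \eqref{eq:gain} gives $\tilde\kappa_1\approx1.77$, while $\tilde\kappa_1=0.205$ secures the rate $\tilde k$ for all positive $\kappa_1,\kappa_2,\kappa_3$.

\section{Conclusion}
We have reproved the exponential tracking theorem of \cite{RKPM}, under its original assumptions, from two properties of the barrier: $V'$ is increasing, and $sV'(s)\geqslant4s^2/(k_a+k_b)$. One integration turns these into all the bounds that the Lyapunov argument requires, for symmetric and asymmetric limits alike. The resulting rate is at least the original one for the original controller, and the original rate remains guaranteed with a smaller gain.

\end{document}
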